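\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage[utf8]{inputenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\Int}{\operatorname{int}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\bbm}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{\LARGE \bf On singularly perturbed systems that inherit an invariant cone\\ from the reduced model}
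\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a singularly perturbed system is strongly monotone with respect to a constant cone of rank~$k$. For bounded linear time-varying systems whose fast block satisfies a common, possibly indefinite, Lyapunov inequality, we show that one $\e$-free matrix inequality is necessary and sufficient for dominance uniformly in~$\e$. Dominance of the reduced model is not enough: a system may satisfy the hypotheses of Ofir, Lorenzetti and Margaliot for $1$-dominance and preserve no solid cone of rank one. We show that a change of order~$\e$ in the slow variable removes this obstruction. Consider a $C^2$ system on a compact convex product domain. Suppose that its boundary layer either satisfies such a Lyapunov inequality, with $q$ unstable directions, or has a globally attracting Hurwitz equilibrium (then $q=0$, and the fast variable is changed too). The system is uniformly $(p+q)$-dominant in coordinates of this kind if and only if the reduced model is $p$-dominant. Sufficiency extends to non-quadratic cones, under a positivity condition on the convex hull of the reduced Jacobians. In particular, if $q=0$ and the reduced model is cooperative and irreducible, then in suitable coordinates the full system is strongly monotone in the classical sense for all small~$\e$.
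\end{abstract}

\section{Introduction}\label{sec:intro}

A system is monotone in the classical sense if the difference of two solutions cannot leave a given proper\footnote{Here a proper cone is closed, convex and pointed, and has a non-empty interior.} cone~$K$. Cooperative systems, for which $K=\R^n_+$, are the best known case. Strong monotonicity forces generic bounded solutions to approach the set of equilibria~\cite{H85,hlsmith}.

Cones of higher rank~\cite{FO91,KLS89} bring oscillatory systems into this theory. A \emph{$k$-cone} is a closed set $\K\subseteq\R^n$, invariant under multiplication by real scalars, in which the largest dimension of a linear subspace is~$k$. We also require it to be solid, that is, $\Int\K\neq\emptyset$. Examples are the $1$-cone $K\cup(-K)$ and the \emph{matrix $k$-cone}
\[
C_P^-:=\{a\in\R^n: a^\T Pa\le0\},
\]
where $P$ is symmetric and non-singular with $k\geq1$ negative eigenvalues. A system is \emph{monotone} with respect to (w.r.t.) $\K$ on a set $\Omega$ if any two solutions satisfy
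\[
a(0)-\tilde a(0)\in\K\implies a(t)-\tilde a(t)\in\K
\]
for $t>0$, for as long as both stay in~$\Omega$. It is \emph{strongly monotone} if, for distinct solutions, the difference on the right lies in~$\Int\K$.

R.~A.~Smith~\cite{R80,R87} introduced a quadratic inequality that implies strong monotonicity w.r.t.~$C_P^-$, and derived a Poincar\'e-Bendixson theorem from it when $k=2$. Forni and Sepulchre~\cite{Forni} developed this inequality into the theory of \emph{$k$-dominant} systems. Sanchez~\cite{Sanchez} and Feng, Wang and Wu~\cite{FWW} described the limit sets of flows that are strongly monotone w.r.t. general $k$-cones. Weiss and Margaliot~\cite{WM} studied $k$-cooperative systems, whose cone consists of the vectors with fewer than $k$ sign variations.

Many models have such a structure only after their fast variables are eliminated. They take the form
\begin{equation}\label{eq:NL}
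\dot x=f(x,z),\qquad \e\dot z=g(x,z),
\end{equation}
with $\e>0$ small, and it is the reduced model, obtained by setting $\e=0$, that is monotone. Wang and Sontag~\cite{WS} proved generic convergence for such systems. Niu and Xie~\cite{NX} proved a generic Poincar\'e-Bendixson theorem when the reduced model preserves a $2$-cone. Both papers show that the flow on the slow manifold is \emph{eventually} monotone, and transfer its asymptotics along Fenichel's fibers~\cite{Fenichel}. They do not construct a cone that the full system preserves. Indeed, singular perturbations are a standard motivation for the study of eventual monotonicity~\cite{Niu,SM}. For contracting reduced models, see~\cite{DVS,CBD}.

The closest work to ours is that of Ofir, Lorenzetti and Margaliot~\cite{OLM}. They assume that the reduced variational system is $p$-dominant w.r.t.~$P_r$ on the whole state space, and that the fast system contracts w.r.t.~$P_f\succ0$. Their Theorems~7 and~10 assert that the full system is then $p$-dominant w.r.t. $\diag(P_r,P_f)$ for small~$\e$. For linear time-varying (LTV) systems, their proof establishes this after a decoupling transformation that depends on $t$ and~$\e$. The nonlinear conclusion is drawn in the original coordinates, and there it fails in general. We show that $\diag(P_r,P_f)$ can work only if $g$ does not depend on~$x$, and that there may be no invariant $p$-cone at all (Corollary~\ref{cor:LTV} and Example~\ref{exa:main}).

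Our results correct and strengthen those of~\cite{OLM} in three ways.
\begin{enumerate}
\item In the original coordinates, we give a \emph{necessary and sufficient} condition for dominance uniformly in~$\e$, with an explicit matrix and an explicit range of~$\e$ (Theorem~\ref{thm:LTV}). We assume only bounded coefficients and a common Lyapunov inequality for the fast block, which may have $q$ unstable directions.
\item For $C^2$ systems on a compact convex product domain, under the same inequality, \eqref{eq:NL} is uniformly $(p+q)$-dominant in some coordinates $(x+\e u(x,z),z)$ \emph{if and only if} the reduced model is $p$-dominant (Theorem~\ref{thm:NL}). No condition on $f$ is needed away from $\{g=0\}$, and the order~$\e$ of the correction is optimal. If we also change the fast variable, it suffices that the boundary layer has a globally attracting Hurwitz equilibrium.
\item In the same setting, we replace matrix cones by \emph{arbitrary} $k$-cones (Theorem~\ref{thm:cone}). If the linear inclusion generated by the reduced Jacobians maps a $k$-cone into its interior, then in coordinates of the same kind \eqref{eq:NL} is strongly monotone w.r.t. a $(k+q)$-cone. This holds on the whole domain and with no transient. It covers irreducible cooperative reduced models, and $k$-cooperative ones with irreducible $k$th compounds.
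\end{enumerate}
Our hypothesis on the reduced model in the third item is stronger than those of~\cite{WS,NX}, which are imposed only along trajectories, so we do not subsume their theorems. In return we obtain monotonicity of the full system itself. Our proofs use no invariant manifolds.

Section~\ref{sec:pre} collects definitions, assumptions and known results. Section~\ref{sec:main} contains the theorems, their proofs and an example, and Section~\ref{sec:conc} concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\He(M):=M+M^\T$. For a symmetric matrix~$P$, the inertia $\In(P)$ lists the numbers of negative, zero and positive eigenvalues, and $\nu(P)$ is the first of these. A prime denotes the Jacobian of a map, and $g_x,g_z$ are partial Jacobians. Throughout, $x\in\R^{n_r}$, $z\in\R^{n_f}$, $n:=n_r+n_f$, and $p\in\{0,\dots,n_r\}$.

\section{Preliminaries}\label{sec:pre}

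\subsection{Dominance}

Let $\In(P)=(k,0,n-k)$. The system $\dot a=M(t)a$ is \emph{$k$-dominant} w.r.t.~$P$, with rate $\lambda\ge0$ and margin $\sigma>0$, if
\begin{equation}\label{eq:dom}
\He\big(P(M(t)+\lambda I)\big)\preceq-\sigma I\quad\text{for all }t\geq 0.
\end{equation}
A $C^1$ system $\dot a=\mathcal F(a)$ is $k$-dominant on a set $\Omega$ if
\begin{equation}\label{eq:domNL}
2\zeta^\T P\big(\mathcal F(a)-\mathcal F(\tilde a)+\lambda\zeta\big)\le-\sigma|\zeta|^2
\end{equation}
for all $a,\tilde a\in\Omega$, where $\zeta:=a-\tilde a$. Then $e^{2\lambda t}\zeta^\T P\zeta$ decreases strictly along any two distinct solutions in~$\Omega$, so the system is strongly monotone w.r.t.~$C_P^-$. If $\Omega$ is the closure of its interior, \eqref{eq:domNL} implies \eqref{eq:dom} for all the Jacobians $\mathcal F'(a)$, $a\in\Omega$. The converse holds if $\Omega$ is convex.

A family of systems indexed by $\e$ is \emph{uniformly} $k$-dominant if its members are $k$-dominant with a common rate and a common margin, w.r.t. a bounded family of matrices~$P_\e$. We do not require $P_\e^{-1}$ to be bounded.

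We will use two known results.

\begin{Theorem}[\cite{OS}]\label{thm:inertia}
If $P$ is symmetric and $\He(PM)\prec0$, then $P$ is non-singular, $M$ has no eigenvalue on the imaginary axis, and $M$ has exactly $\nu(P)$ eigenvalues with a positive real part.
\end{Theorem}

\begin{Theorem}[\cite{R80,R87}]\label{thm:smith}
Suppose that a $C^1$ system is $2$-dominant with a positive rate on an open set. If a forward orbit lies in a compact subset of this set and its $\omega$-limit set contains no equilibrium, then this $\omega$-limit set is a closed orbit.
\end{Theorem}

\subsection{Singularly Perturbed LTV Systems}

We write a singularly perturbed LTV system as
\begin{equation}\label{eq:LTV}
\bbm{\dot x\\ \e\dot z}=J(t)\bbm{x\\ z},\qquad J=\bbm{A&B\\ C&D}.
\end{equation}
For any matrix $J$ partitioned in this way, let $J_\e:=\diag(I,\e^{-1}I)J$, and if $D$ is non-singular let
\[
L_0:=D^{-1}C,\qquad A_0:=A-BL_0 .
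\]
The reduced model of \eqref{eq:LTV} is $\dot x=A_0(t)x$.

\begin{Assumption}\label{ass:LTV}
The matrix $J(t)$ is bounded and measurable. There exist $\sigma_f>0$ and a symmetric $P_f$ with $\In(P_f)=(q,0,n_f-q)$ such that
\begin{equation}\label{eq:fast}
\He(P_fD)\preceq-\sigma_fI
\end{equation}
for $D=D(t)$ and all $t\ge0$.
\end{Assumption}

By \eqref{eq:fast}, $\|D^{-1}\|\le2\|P_f\|/\sigma_f$, so $L_0$ and $A_0$ are bounded. In~\cite{OLM}, $q=0$ and $J$ also has a bounded derivative.

\subsection{Singularly Perturbed Nonlinear Systems}

We consider \eqref{eq:NL} on a compact convex set $\Omega=\Omega_x\times\Omega_z$ with a non-empty interior. This set need not be invariant. The \emph{boundary layer} is the system $\diff z/\diff\tau=g(x,z)$ with $x$ frozen.

\begin{Assumption}\label{ass:NL}
The maps $f,g$ are $C^2$ on $\R^n$. There is $h\in C^2(\R^{n_r};\R^{n_f})$ with $h(x)\in\Omega_z$ and $g(x,h(x))=0$ for all $x\in\Omega_x$. Moreover, one of the following holds.
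\begin{itemize}
\item[(H)] There exist $\sigma_f>0$ and a symmetric $P_f$ with $\In(P_f)=(q,0,n_f-q)$ such that $D=g_z$ satisfies \eqref{eq:fast} on~$\Omega$.
\item[(S)] For every $x\in\Omega_x$, the matrix $g_z(x,h(x))$ is Hurwitz, and every solution of the boundary layer that starts in $\Omega_z$ converges to~$h(x)$. In this case we set $q:=0$.
\end{itemize}
\end{Assumption}

The fast condition of~\cite{OLM} is (H) with $q=0$, and (S) is the type of condition used in~\cite{WS,NX}. Let $\Sigma:=\{(x,h(x)):x\in\Omega_x\}$, and let $J(a)$ be the Jacobian of $(f,g)$ at $a=(x,z)$. The reduced model is
\begin{equation}\label{eq:red}
\dot x=F(x):=f(x,h(x)).
\end{equation}
Differentiating $g(x,h(x))=0$ shows that $A_0=F'(x)$ on~$\Sigma$.

A \emph{change of coordinates} is a $C^2$ diffeomorphism $\Theta$ from a neighborhood of $\Omega$ onto an open subset of~$\R^n$. We say that \eqref{eq:NL} has a property \emph{in the coordinates}~$\Theta$ if the transformed system has it on~$\Theta(\Omega)$.

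\section{Main results}\label{sec:main}

\subsection{Dominance of a Singularly Perturbed LTV System}

We first characterize uniform dominance in the original coordinates.

\begin{Theorem}\label{thm:LTV}
Suppose that Assumption~\ref{ass:LTV} holds, and fix $\lambda\ge0$. The following are equivalent.
\begin{itemize}
\item[(a)] For some $\e^*>0$, the systems \eqref{eq:LTV} with $\e\in(0,\e^*)$ are uniformly $(p+q)$-dominant with rate~$\lambda$.
\item[(b)] The same holds along some sequence $\e_j\downarrow0$.
\item[(c)] There exist $\sigma>0$ and constant matrices $X=X^\T$, $Y$ and $Z=Z^\T$, with $\In(X)=(p,0,n_r-p)$, such that for all $t\geq0$
\begin{equation}\label{eq:LMI}
\He\left(\bbm{X&Y^\T\\0&Z}\bbm{A+\lambda I&B\\C&D}\right)\preceq-\sigma I .
\end{equation}
\end{itemize}
If (c) holds, then (a) holds with margin $\sigma/2$ and
\[
P_\e=\bbm{X&\e Y^\T\\ \e Y&\e Z},\qquad \e^*=\min\Big\{1,\frac{\sigma}{4\theta}\Big\},
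\]
where $\theta:=\sup_t\big\|\bbm{Y(A+2\lambda I)& YB+\lambda Z}\big\|$.
\end{Theorem}

Matrices of the form $P_\e$ are familiar from sufficient conditions for the stability of singularly perturbed systems, see e.g.~\cite{Fridman}. The main point here is necessity: no other bounded family of matrices can do better. Its proof starts by identifying the limits of such families.

\begin{Lemma}\label{lem:limit}
Let $\e_j\downarrow0$, and let $J^j\to J$ and $P_j\to P_0$ be sequences of constant matrices, with $P_j$ symmetric, $\nu(P_j)=p+q$, and
\begin{equation}\label{eq:seq}
\He\big(P_j(J^j_{\e_j}+\lambda I)\big)\preceq-\sigma I
\end{equation}
for some $\sigma>0$. Suppose that the block $D$ of $J$ has $q$ eigenvalues with a positive real part and none on the imaginary axis. Then
\begin{equation}\label{eq:P0}
P_0=\bbm{S&0\\0&0}+\bbm{L_0&I}^\T Q\bbm{L_0&I},
\end{equation}
where $S,Q$ are symmetric, $\In(S)=(p,0,n_r-p)$, and
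\[
\He(QD)\preceq0,\qquad \He\big(S(A_0+\lambda I)\big)\preceq-\sigma I .
\]
For each $x$, the number $x^\T Sx$ is the only critical value of $z\mapsto\zeta^\T P_0\zeta$, where $\zeta=(x,z)$. In particular, $P_0$ determines~$S$.
\end{Lemma}

\begin{proof}
Let $\bbm{Q_1&Q}$ be the last $n_f$ rows of $P_0$, and put $y:=z+L_0x$. Multiplying \eqref{eq:seq} by $\e_j$ and taking the limit gives
\[
\big((Q_1-QL_0)x+Qy\big)^\T Dy\le0\quad\text{for all }x,y .
\]
The left side is affine in $x$ and $D$ is non-singular. Hence $Q_1=QL_0$ and $\He(QD)\preceq0$. This gives \eqref{eq:P0} for some symmetric~$S$. Thus $\zeta^\T P_0\zeta=x^\T Sx+y^\T Qy$, which proves the claim on critical values.

Now test \eqref{eq:seq} on $\zeta_j:=(x,-(D^j)^{-1}C^jx)$. We have $\zeta_j\to(x,-L_0x)$, $J^j_{\e_j}\zeta_j\to(A_0x,0)$, and $P_j\zeta_j\to(Sx,0)$. Therefore $2x^\T S(A_0+\lambda I)x\le-\sigma|x|^2$. By Theorem~\ref{thm:inertia}, $S$ is non-singular and $A_0+\lambda I$ has no eigenvalue on the imaginary axis.

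The eigenvalues of $J^j_{\e_j}$ are the roots of the polynomial $\det(J^j-s\diag(I,\e_jI))$, which tends to $\det(D)\det(A_0-sI)$. So $n_r$ of them converge to the eigenvalues of~$A_0$. The other $n_f$, multiplied by $\e_j$, converge to those of~$D$, as the limit of $\e_jJ^j_{\e_j}$ shows. Counting the eigenvalues with real part above $-\lambda$ by Theorem~\ref{thm:inertia} gives $p+q=\nu(S)+q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LTV}]
Put $\zeta:=(x,z)$ and $y:=z+L_0x$. The quadratic form on the left of \eqref{eq:LMI} is
\[
\mathcal Q:=2x^\T X\big((A+\lambda I)x+Bz\big)+2(Yx+Zz)^\T Dy .
\]

Assume (c). Multiplying out gives
\begin{multline*}
2\zeta^\T P_\e(J_\e+\lambda I)\zeta\\=\mathcal Q+2\e z^\T\big(Y(A+2\lambda I)x+(YB+\lambda Z)z\big),
\end{multline*}
which is at most $-\frac\sigma2|\zeta|^2$ for $\e<\e^*$. By Theorem~\ref{thm:inertia}, $P_\e$ is non-singular on $(0,\e^*)$, so its inertia is constant there. The lower right block of \eqref{eq:LMI} gives $\He(ZD)\prec0$, so $\In(Z)=\In(P_f)$. Since $P_\e$ is congruent to $\diag(X,Z-\e YX^{-1}Y^\T)$, letting $\e\to0$ shows that $\nu(P_\e)=p+q$. This proves (a), and (a) clearly implies~(b).

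Assume (b), with matrices $P_j$ and margin~$\sigma$. Passing to a subsequence, we may assume that $P_j\to P_0$. Apply Lemma~\ref{lem:limit} for each fixed $t$, with $J^j=J(t)$. The matrices $S$, $Q$ and $QL_0(t)$ are determined by $P_0$, so they do not depend on~$t$.

Let $\mathcal N:=\ker Q$. If $w\in\mathcal N$ then $w^\T\He(QD)w=0$. As $\He(QD)\preceq0$, this gives $QDw=\He(QD)w=0$. Thus $D(t)\mathcal N\subseteq\mathcal N$ for all~$t$. If $w\in\mathcal N$ is $P_f$-orthogonal to $\mathcal N$, then $w^\T P_fDw=0$, and \eqref{eq:fast} forces $w=0$. Hence there is a projection $\Pi$ with kernel $\mathcal N$ onto the $P_f$-orthogonal complement of~$\mathcal N$, and $P_f\Pi$ is symmetric. Since $QL_0(t)$ is constant, so is $\Pi L_0(t)$. Therefore
\[
s:=\Pi y=\Pi\bbm{L_0(0)&I}\zeta
\]
is a time-independent linear function of~$\zeta$. Both $y-s$ and $D(y-s)$ lie in $\mathcal N$, so $Qy=Qs$ and
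\begin{equation}\label{eq:quot}
2s^\T P_fDy=2s^\T P_fDs\le-\sigma_f|s|^2 .
\end{equation}

Write $(J_\e+\lambda I)\zeta=b+(0,\e^{-1}Dy)$, where
\[
b:=\big((A+\lambda I)x+Bz,\ \lambda z\big).
\]
Then $|b|\le c|\zeta|$ for a constant~$c$. Fix $j$ with $2c\|P_j-P_0\|\le\sigma/2$, and let $\bbm{Y_1&Z_1}$ be the last $n_f$ rows of $\e_j^{-1}P_j$. Dominance at $\e_j$ yields
\[
2\zeta^\T P_0b+2(Y_1x+Z_1z)^\T Dy\le-\tfrac\sigma2|\zeta|^2 .
\]
By \eqref{eq:P0},
\[
\zeta^\T P_0b=x^\T S\big((A+\lambda I)x+Bz\big)+s^\T Q\bbm{L_0&I}b,
\]
and the last term has modulus at most $\bar c|s||\zeta|$ for a constant~$\bar c$. Take $X:=S$ and
\[
\bbm{Y&Z}:=\bbm{Y_1&Z_1}+\mu P_f\Pi\bbm{L_0(0)&I}.
\]
Then $Z$ is symmetric, and \eqref{eq:quot} gives
\[
\mathcal Q\le-\tfrac\sigma2|\zeta|^2+2\bar c|s||\zeta|-\mu\sigma_f|s|^2\le-\tfrac\sigma4|\zeta|^2
\]
for $\mu=4\bar c^2/(\sigma\sigma_f)$. This proves~(c).
\end{proof}

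The next result describes what must be added to dominance of the reduced model.

\begin{Corollary}\label{cor:LTV}
Suppose that Assumption~\ref{ass:LTV} holds, and that the reduced model is $p$-dominant w.r.t.~$P_r$ with rate $\lambda$ and margin~$\sigma_r$.
\begin{enumerate}
\item System \eqref{eq:LTV} is $(p+q)$-dominant with rate $\lambda$ w.r.t. one and the same matrix for all small $\e$ iff $L_0$ is constant. This matrix can be block-diagonal iff $C\equiv0$.
\item For constant matrices $H_*$ and $L_*$, let
\begin{align*}
\alpha&:=\sup\nolimits_t\|P_r(B-H_*D)\|,\\
\beta&:=\sup\nolimits_t\|D^\T P_f(L_0-L_*)\|.
\end{align*}
If $4\alpha\beta<\sigma_r\sigma_f$, then the conditions of Theorem~\ref{thm:LTV} hold. In particular, they hold if $BD^{-1}$ or $D^{-1}C$ is constant. They may fail if $4\alpha\beta=\sigma_r\sigma_f$.
\end{enumerate}
\end{Corollary}

\begin{proof}
1) Suppose that $P$ works for all small~$\e$. The first step in the proof of Lemma~\ref{lem:limit}, which does not use the margin, shows that the last $n_f$ rows of $P$ equal $Q\bbm{L_0(t)&I}$ for every~$t$. As $P$ is non-singular, so is~$Q$. Hence $L_0$ is constant, and it vanishes if $P$ is block-diagonal.

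Conversely, let $L_0$ be constant. Then $y=z+L_0x$ satisfies $\dot x=A_0x+By$ and $\dot y=\e^{-1}Dy+L_0\dot x$. For $V:=x^\T P_rx+y^\T P_fy$ and some constant $c$ we get
\[
\dot V+2\lambda V\le-\sigma_r|x|^2-\e^{-1}\sigma_f|y|^2+c|y|(|x|+|y|),
\]
which is negative-definite for small~$\e$. If $C\equiv0$, the matrix of $V$ is $\diag(P_r,P_f)$.

2) Take $X=P_r$, $Z=\mu P_f$ and $Y=\mu P_fL_*-H_*^\T P_r$, with $\mu>0$. Then
\[
\mathcal Q\le-\sigma_r|x|^2+2(\alpha+\mu\beta)|x||y|-\mu\sigma_f|y|^2 .
\]
Since $\inf_{\mu>0}(\alpha+\mu\beta)^2/\mu=4\alpha\beta$, this is negative-definite for some~$\mu$. As $L_0$ is bounded, \eqref{eq:LMI} follows.

For the last claim take $n_r=n_f=1$, $\lambda=0$, $A=0$, $D=-1$, and let $B=-C$ switch between $1$ and~$-1$. Then $A_0=-1$. With $P_r=P_f=1$ and $H_*=L_*=0$, we have $\sigma_r=\sigma_f=2$ and $\alpha=\beta=1$. The average of the two values of $J_\e$ is singular, so \eqref{eq:dom} is impossible.
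\end{proof}

\begin{Remark}\label{rem:index}
In these proofs $t$ is only an index. Under (H), both results therefore apply to the Jacobians $J(a)$, $a\in\Omega$, and \eqref{eq:LMI} characterizes uniform dominance of \eqref{eq:NL} in the original coordinates. The numerical example in~\cite{OLM} has a constant~$L_0$. It is thus indeed $1$-dominant for small~$\e$, w.r.t. the matrix of $V$ above.
\end{Remark}

\subsection{Dominance in a Singularly Perturbed Nonlinear System}

By Corollary~\ref{cor:LTV}, the obstruction to dominance comes from the joint variation of $BD^{-1}$ and~$D^{-1}C$. We remove it by a change of the slow variable that makes $B$ small.

We first choose the fast variable, so as to treat (H) and (S) together. In case (S) we use the standard device of extending a local conjugacy along the flow, see e.g.~\cite{LanMezic}. Fix a smooth $\chi:\R^{n_f}\to[0,1]$ with $\chi(y)=1$ for $|y|\le1$ and $\chi(y)=0$ for $|y|\ge2$.

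\begin{Lemma}\label{lem:psi}
Under Assumption~\ref{ass:NL} there exist a change of coordinates $\Psi_0(x,z)=(x,\psi(x,z))$, a symmetric $P_f$ with $\In(P_f)=(q,0,n_f-q)$, and constants $\sigma_f>0$, $c_0\geq0$ such that
\begin{multline}\label{eq:layer}
2w^\T P_f\big((\psi_zg)(a)-(\psi_zg)(\tilde a)\big)\\ \le-\sigma_f|w|^2+c_0|w||x-\tilde x|
\end{multline}
for all $a=(x,z)$ and $\tilde a=(\tilde x,\tilde z)$ in $\Omega$, where $w:=\psi(a)-\psi(\tilde a)$. In case (H) we can take $\psi=z$, the given $P_f$ and $\sigma_f$, and $c_0=2\|P_f\|\max_\Omega\|g_x\|$.
\end{Lemma}

\begin{proof}
In case (H), add and subtract $g(x,\tilde z)$, and integrate $g_z$ and $g_x$ along segments in~$\Omega$.

In case (S), let $D(x):=g_z(x,h(x))$, and let $U(x)$ be the positive square root of the solution of $\He(PD(x))=-I$. Then $U$ is continuous and $\He(UDU^{-1})\prec0$ on~$\Omega_x$. After approximation, we may assume that $U$ is a polynomial, non-singular on $\Omega_x$, and that $\He(UDU^{-1})\preceq-2\sigma_fI$ there for some $\sigma_f>0$. In the variable $y=U(x)(z-h(x))$, the boundary layer has the $C^2$ vector field
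\[
G_1(x,y):=U(x)\,g\big(x,h(x)+U(x)^{-1}y\big).
\]
Given $\eta>0$, choose a polynomial matrix $D_1(x)$ and $r>0$ such that $\|\partial_yG_1-D_1\|\le\eta$ for $x\in\Omega_x$ and $|y|\le2r$. Then $|G_1-D_1y|\le2r\eta$ there. Define
\[
G:=D_1y+\chi(y/r)(G_1-D_1y).
\]
We have $\|G_y-D_1\|\le(1+2\max\|\chi'\|)\eta$ and $\|D_1-UDU^{-1}\|\le\eta$. Fix $\eta$ so small that $\He(G_y)\preceq-\sigma_fI$ on $\Omega_x\times\R^{n_f}$. The flow $\Gamma_\tau(x,\cdot)$ of $G$ is complete, since $G$ is linear for large~$y$. For $x\in\Omega_x$, the ball $|y|<r$ is forward invariant and $G=G_1$ on it.

Let $\varphi_\tau(x,z)$ be the flow of the boundary layer. By (S) and compactness, there is a time $\tau_0$ at which all the solutions starting in $\Omega$ are in this ball. Set
\[
\psi(x,z):=\Gamma_{-\tau_0}\big(x,U(x)(\varphi_{\tau_0}(x,z)-h(x))\big).
\]
This map is $C^2$ near~$\Omega$. For fixed $x$ it is a composition of injective local diffeomorphisms, so $\Psi_0$ is a change of coordinates. For $(x,z)\in\Omega$ and small $\tau\ge0$ we have $\psi(x,\varphi_\tau(x,z))=\Gamma_\tau(x,\psi(x,z))$. Hence $\psi_zg=G(x,\psi)$ on~$\Omega$. Now \eqref{eq:layer} follows with $P_f=I$, by applying the argument of case (H) to~$G$.
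\end{proof}

From now on $\psi$, $P_f$, $\sigma_f$ and $c_0$ are fixed, with $\psi=z$ in case~(H), and $c_1:=1+c_0^2/\sigma_f$. For $u\in C^2(\R^n;\R^{n_r})$, let
\begin{equation}\label{eq:Psi}
\Psi_\e(x,z):=\big(x+\e u(x,z),\ \psi(x,z)\big).
\end{equation}
On a compact neighborhood of $\Omega$, the map $\Psi_0$ is bi-Lipschitz and $u$ is Lipschitz. So $\Psi_\e$ is a change of coordinates for all small~$\e$. Our second main result is the following.

\begin{Theorem}\label{thm:NL}
Suppose that Assumption~\ref{ass:NL} holds, and fix $\lambda\ge0$. The following are equivalent.
\begin{itemize}
\item[(a)] The reduced model \eqref{eq:red} is $p$-dominant on $\Omega_x$ with rate~$\lambda$.
\item[(b)] There exist $u\in C^2$, independent of $\e$, and $\e^*>0$ such that the systems \eqref{eq:NL} with $\e\in(0,\e^*)$ are uniformly $(p+q)$-dominant with rate $\lambda$ in the coordinates~$\Psi_\e$.
\item[(c)] For some sequence $\e_j\downarrow0$, the systems \eqref{eq:NL} are uniformly $(p+q)$-dominant with rate $\lambda$ in some coordinates~$\Theta_j$, which converge in $C^2(\Omega)$ to a change of coordinates $\Theta_0$ that leaves $x$ unchanged.
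\end{itemize}
If (a) holds with the matrix $P_r$ and the margin $\sigma_r$, then (b) holds with
\begin{equation}\label{eq:Pdiag}
P_\e=\bbm{P_r&0\\0&\gamma\e P_f},\qquad\gamma:=\frac{\sigma_r}{2c_1},
\end{equation}
and the margin $\sigma:=\frac14\min\{\sigma_r,\gamma\sigma_f\}$.
\end{Theorem}

Condition (a) involves $A_0$ only on $\Sigma$, whereas \cite[Thm.~10]{OLM} constrains it on all of~$\Omega$. Multiplying the fast coordinate by $\sqrt{\gamma\e}$ turns \eqref{eq:Pdiag} into the matrix $\diag(P_r,P_f)$ of~\cite{OLM}.

The new slow variable has the derivative $f+u_zg+\e u_xf$, so we would like to have $f+u_zg=F$. Corrections of this type are classical in averaging~\cite{SVM}, and the linear decoupling transformation contains one~\cite[Ch.~5]{KKO}. Fenichel's theory~\cite{Fenichel} gives an exact decoupling near~$\Sigma$. We need only an approximate solution, but it must be $C^2$ and valid on all of~$\Omega$. The second half of the next proof is the usual way to solve a transport equation along non-trapped orbits, cf.~\cite{DH}.

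\begin{Lemma}\label{lem:u}
Under Assumption~\ref{ass:NL}, for every $\eta>0$ there is $u\in C^2(\R^n;\R^{n_r})$ such that $f+u_zg-F$ is $\eta$-Lipschitz on~$\Omega$.
\end{Lemma}

\begin{proof}
Let $H(x)$ be a polynomial approximation of the matrix $(f_zg_z^{-1})(x,h(x))$ on $\Omega_x$, and put $R_0:=f-F-Hg$. This map is $C^2$ and vanishes on~$\Sigma$. On $\Sigma$ we have
\[
\partial_zR_0=f_z-Hg_z,\qquad \partial_xR_0=-(\partial_zR_0)h' .
\]
Given $\eta_1>0$, we can thus choose $H$ and then $r>0$ so that $\|R_0'\|\le\eta_1$ at all points of $\Omega$ with $|z-h(x)|\le2r$. At these points $|R_0|\le2r\eta_1$, because $\Omega_z$ is convex. Hence $R:=\chi((z-h(x))/r)R_0$ satisfies
\[
\|R'\|\le\eta_1\big(1+2\max\|\chi'\|\,(1+\max\nolimits_{\Omega_x}\|h'\|)\big)
\]
on~$\Omega$. Fix $\eta_1$ so that this bound is at most $\eta$, and put $R_1:=R_0-R$. On $\Omega$, the map $R_1$ vanishes outside the compact set $E:=\{(x,z)\in\Omega:|z-h(x)|\ge r\}$.

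Cut off $g$ outside a neighborhood of $\Omega$, so that the vector field $(0,g)$ has a complete $C^2$ flow~$\phi_\tau$. We claim that an orbit of $\phi_\tau$ that stays in $\Omega$ for all $\tau\in\R$ lies in~$\Sigma$. Apply \eqref{eq:layer} along such an orbit, with $\tilde a=(x,h(x))$. The bounded function $w^\T P_fw$ has derivative at most $-\sigma_f|w|^2$, so $w\in L^2(\R)$. This function is then monotone and tends to zero at both ends of~$\R$. It is therefore zero, so $w\equiv0$, and the claim follows.

Thus every point of $E$ leaves $\Omega$ in forward or in backward time. By compactness, there are finitely many open sets $O_i$ covering $E$, and times $\tau_i\in\R$, with $\phi_{\tau_i}(O_i)\cap\Omega=\emptyset$. Choose smooth functions $\theta_i$, compactly supported in $O_i$, with $\sum_i\theta_i=1$ on~$E$. The map
\[
u_1:=\sum_i\int_0^{-\tau_i}(\theta_iR_1)\circ\phi_\tau\diff\tau
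\]
is $C^2$, and its derivative along the flow is
\[
(\partial_zu_1)g=\sum_i\big((\theta_iR_1)\circ\phi_{-\tau_i}-\theta_iR_1\big).
\]
Since $\phi_{-\tau_i}(\Omega)$ does not meet $O_i$, this equals $-R_1$ on~$\Omega$. For $u:=u_1-H(x)z$ we conclude that $f+u_zg-F=R_0-R_1=R$ on the convex set~$\Omega$.
\end{proof}

For $a,\tilde a\in\Omega$, we now write
\[
\zeta=(v,w):=\Psi_\e(a)-\Psi_\e(\tilde a),
\]
and a dot denotes the derivative along the solutions of \eqref{eq:NL} through $a$ and~$\tilde a$. Let $\M$ be the convex hull of $\{F'(x):x\in\Omega_x\}$. This set is compact.

\begin{Lemma}\label{lem:incr}
Under Assumption~\ref{ass:NL}, for every $\kappa>0$ there exist $u\in C^2$ and $\e_0>0$ with the following property. For all $\e\in(0,\e_0)$ and $a,\tilde a\in\Omega$ there is $M\in\M$ such that
\begin{align}
|\dot v-Mv|&\le\kappa|\zeta|,\label{eq:v}\\
\e\frac{\diff}{\diff t}(w^\T P_fw)&\le c_1|v|^2-\frac{\sigma_f}{2}|w|^2.\label{eq:w}
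\end{align}
\end{Lemma}

\begin{proof}
Let $m$ be a Lipschitz constant of $\Psi_0^{-1}$ on $\Psi_0(\Omega)$. Take $u$ from Lemma~\ref{lem:u} with $\eta=\kappa/(4m)$. For small $\e$ we have $|a-\tilde a|\le2m|\zeta|$. Below, the constants in $O(\cdot)$ may depend on $u$, but not on $\e$, $a$ or~$\tilde a$. The maps $u$, $u_xf$ and $\psi_xf$ are Lipschitz on~$\Omega$. With $R:=f+u_zg-F$, we therefore have
\begin{align*}
x-\tilde x&=v+O(\e|\zeta|),\\
\dot v&=F(x)-F(\tilde x)+R(a)-R(\tilde a)+O(\e|\zeta|),\\
\e\dot w&=(\psi_zg)(a)-(\psi_zg)(\tilde a)+O(\e|\zeta|).
\end{align*}
Let $M:=\int_0^1F'(\tilde x+s(x-\tilde x))\diff s\in\M$. The first two lines give $|\dot v-Mv|\le(\kappa/2+O(\e))|\zeta|$, which proves \eqref{eq:v}. By \eqref{eq:layer}, the left side of \eqref{eq:w} is at most
\[
-\sigma_f|w|^2+c_0|v||w|+O(\e|\zeta|^2).
\]
Since $c_0|v||w|\le\frac{\sigma_f}4|w|^2+(c_1-1)|v|^2$, \eqref{eq:w} follows for small~$\e$.
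\end{proof}

It is essential for what follows that $c_1$ does not depend on~$\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:NL}]
Assume (a). Then $\He(P_r(M+\lambda I))\preceq-\sigma_rI$ for every $M\in\M$. Let $V:=\zeta^\T P_\e\zeta$, with $P_\e$ as in \eqref{eq:Pdiag}. Lemma~\ref{lem:incr} gives
\begin{align*}
\dot V+2\lambda V&\le-(\sigma_r-\gamma c_1)|v|^2-\tfrac12\gamma\sigma_f|w|^2\\
&\qquad+2\big(\kappa\|P_r\|+\lambda\gamma\e\|P_f\|\big)|\zeta|^2 .
\end{align*}
The first two terms on the right sum to at most $-2\sigma|\zeta|^2$. Choose $\kappa=\sigma/(4\|P_r\|)$, which fixes~$u$. For all small $\e$ we obtain $\dot V+2\lambda V\le-\sigma|\zeta|^2$. This is \eqref{eq:domNL} on $\Psi_\e(\Omega)$, and $\nu(P_\e)=p+q$. So (b) holds. Clearly (b) implies~(c).

Assume (c). Passing to a subsequence, we may assume that the matrices $P_j$ converge to some~$P_0$. Fix $a=(x,h(x))\in\Sigma$. At this point the vector field of \eqref{eq:NL} equals $(F(x),0)$ for every~$\e$. Hence the Jacobian of the transformed system at $\Theta_j(a)$ is $\Theta_j'(J_{\e_j}(a)+N_j)(\Theta_j')^{-1}$, where
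\[
N_j:=(\Theta_j')^{-1}\Theta_j''\big[(F(x),0),\,\cdot\,\big],
\]
and all derivatives are taken at~$a$. The matrices $N_j$ converge. The first $n_r$ rows of their limit vanish, because $\Theta_0$ leaves $x$ unchanged. Thus
\[
J^j:=J(a)+\diag(I,\e_jI)N_j\to J(a),
\]
and $J^j_{\e_j}=J_{\e_j}(a)+N_j$. By congruence, \eqref{eq:seq} holds for $J^j$ and $(\Theta_j')^\T P_j\Theta_j'$, with a margin $\bar\sigma>0$ that is independent of $j$ and~$a$. Assumption~\ref{ass:NL} and Theorem~\ref{thm:inertia} supply the spectral condition on $D$ in Lemma~\ref{lem:limit}. That lemma yields a matrix $S$ with $\In(S)=(p,0,n_r-p)$ and
\[
\He\big(S(F'(x)+\lambda I)\big)\preceq-\bar\sigma I .
\]

It remains to show that $S$ does not depend on~$a$. For $v\in\R^{n_r}$, the number $v^\T Sv$ is the only critical value of the quadratic form of $\Theta_0'(a)^\T P_0\Theta_0'(a)$ on $\{v\}\times\R^{n_f}$. The matrix $\Theta_0'(a)$ maps this affine space bijectively onto itself. So $v^\T Sv$ is also the only critical value of the form of $P_0$ on it, and this value is independent of~$a$. As $\Omega_x$ is convex, (a) follows.
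\end{proof}

The usual consequences of dominance now hold for every solution that stays in~$\Omega$, with no genericity condition.

\begin{Corollary}\label{cor:asym}
Suppose that Assumption~\ref{ass:NL} holds and that \eqref{eq:red} is $p$-dominant on~$\Omega_x$. For all small $\e$, every solution of \eqref{eq:NL} that stays in $\Omega$ for $t\ge0$ has the following properties. If $p+q\le1$, it converges to an equilibrium. If $p+q=2$ and its $\omega$-limit set contains no equilibrium, then this set is a closed orbit.
\end{Corollary}

\begin{proof}
Fix $\e<\e^*$ and work in the coordinates~$\Psi_\e$. At the cost of a smaller margin, we may assume that $\lambda>0$, and that \eqref{eq:domNL} holds on a neighborhood of $\Psi_\e(\Omega)$. Indeed, for nearby pairs this follows from the inequality for the Jacobians, and for the other pairs from continuity. Theorem~\ref{thm:smith} settles the case $p+q=2$.

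Let $p+q\le1$, and let $\xi(t)$ be the transformed solution. Then $V:=\dot\xi^\T P_\e\dot\xi$ satisfies $\dot V+2\lambda V\le-\sigma|\dot\xi|^2$. If $V\ge0$ for all $t$, then $e^{\lambda t}\dot\xi\in L^2$, so $\dot\xi\in L^1$. Otherwise $V<0$ from some time on. The component of $\dot\xi$ along the negative eigenvector of $P_\e$ then has a fixed sign, and its modulus is at least a constant multiple of~$|\dot\xi|$. As $\xi$ is bounded, again $\dot\xi\in L^1$. So $\xi$ converges.
\end{proof}

\subsection{Monotonicity with Respect to a General Cone of Rank $k$}

We now allow cones that are not quadratic. Let $\K\subseteq\R^{n_r}$ be a $k$-cone or a proper cone. We call $\M$ \emph{strongly $\K$-positive} if there is $T>0$ such that, for every measurable $M:[0,\infty)\to\M$, the solutions of $\dot v=M(t)v$ satisfy
\begin{equation}\label{eq:pos}
v(0)\in\K\setminus\{0\}\implies v(t)\in\Int\K\ \text{ for all }t\ge T .
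\end{equation}

\begin{Theorem}\label{thm:cone}
Suppose that Assumption~\ref{ass:NL} holds.
\begin{enumerate}
\item Let $\M$ be strongly $\K$-positive for a $k$-cone~$\K$. Then there exist $u\in C^2$, a continuous $\rho:\R^{n_r}\to\R$, and $\gamma,\e^*>0$ such that for every $\e\in(0,\e^*)$ the set
\[
\K_\e:=\{(v,w):\gamma\e\,w^\T P_fw\le\rho(v)\}
\]
is a $(k+q)$-cone containing $\K\times\{0\}$, and \eqref{eq:NL} is strongly monotone w.r.t. $\K_\e$ in the coordinates~$\Psi_\e$.
\item Let $q=0$, and let $\M$ be strongly $K$-positive for a proper cone~$K$. Then there exist $u\in C^2$ and $\e^*>0$ such that for every $\e\in(0,\e^*)$, \eqref{eq:NL} is strongly monotone in the coordinates $\Psi_\e$ w.r.t. a proper cone $K_\e\supseteq K\times\{0\}$.
\end{enumerate}
\end{Theorem}

The cone $\K$ itself need not survive a perturbation. For example, an irreducible Metzler matrix may have zero off-diagonal entries. We therefore enlarge $\K$ to a robustly invariant cone, and use the distance to its boundary in place of the form $-v^\T P_rv$. The perturbation argument on $[T,2T]$ below goes back to Hirsch~\cite{H85}, see also~\cite{WS,NX}. Robustly invariant cones for sets of matrices are familiar from the theory of dominated splittings~\cite{BG}.

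\begin{Lemma}\label{lem:rho}
Let $\M$ be strongly $\K$-positive for a $k$-cone~$\K$. There exist $\sigma_r,b>0$ and a locally Lipschitz $\rho:\R^{n_r}\to\R$ with the following properties. We have $\rho(sv)=s^2\rho(v)$ for $s\in\R$, the set $\{\rho\ge0\}$ is a $k$-cone containing $\K$, and $\rho>0$ on $\Int\K\setminus\{0\}$. For all $M\in\M$ and $v,e\in\R^{n_r}$,
\begin{multline}\label{eq:rho}
\liminf_{t\downarrow0}\frac{\rho(v+te)-\rho(v)}{t}\\ \ge\sigma_r|v|^2-b|\rho(v)|-b|v||e-Mv| .
\end{multline}
If $\M$ is strongly $K$-positive for a proper cone $K$, the same holds with $\K=K\cup(-K)$. In this case we can also arrange that $\{\rho\ge0\}=\hat K\cup(-\hat K)$, where $\hat K\supseteq K$ is a proper cone on which $\sqrt\rho$ is concave.
\end{Lemma}

\begin{proof}
Since $\M$ is compact and convex, the points $v(t)$ in \eqref{eq:pos} with $|v(0)|=1$ and $t\in[T,2T]$ form a compact set, by Filippov's theorem on reachable sets~\cite{Filippov}. This set lies in $\Int\K$. For $\delta>0$, let $\mathcal S$ be the semigroup of all transition matrices, over all durations $t\geq0$, of
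\[
\dot v=(M(t)+\Delta(t))v,\quad M(t)\in\M,\ \|\Delta(t)\|\le\delta .
\]
By Gronwall's inequality, we can fix $\delta$ so that the transition matrices of duration in $[T,2T]$ map $\K$ into~$\K$. By composition, so do all those of duration at least~$T$.

Let $\hat\K$ be the closure of~$\mathcal S\K$. It is invariant under $\mathcal S$ and under real scalars, and $\K\subseteq\hat\K\subseteq \exp(-TM)\K$ for any $M\in\M$. Hence $\hat\K$ is a $k$-cone. In the case of a proper cone, let $\hat K$ be the closed convex hull of~$\mathcal SK$. It is $\mathcal S$-invariant, and the same inclusions show that it is proper. We then set $\hat\K:=\hat K\cup(-\hat K)$.

Let $d(v)$ be the distance from $v$ to $\partial\hat\K\cup\{0\}$, taken with a minus sign if $v\notin\hat\K$. Then $d$ is $1$-Lipschitz, $d(sv)=|s|d(v)$, and $\{d\ge0\}=\hat\K$. Put
\[
\mu:=\max_{M\in\M}\|M\|,\quad c:=\frac{\delta}{6(\mu+\delta)},\quad b_1:=\frac{\mu+\delta}{c}.
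\]
We claim that for $v\ne0$, $M\in\M$ and all small $t>0$,
\begin{equation}\label{eq:d}
d(v+tMv)-d(v)\ge t\big(\tfrac\delta2|v|-b_1|d(v)|\big).
\end{equation}
If $|d(v)|\ge c|v|$, this follows from the Lipschitz bound. Suppose that $|d(v)|<c|v|$. Whenever $|y-v|\le3c|v|$ and $|e|\le\delta|v|/2$, we have
\[
|Mv+e-My|\le\big(3c\mu+\tfrac\delta2\big)|v|=\delta(1-3c)|v|\le\delta|y| .
\]
Thus $Mv+e=(M+\Delta)y$, where $\Delta:=(Mv+e-My)y^\T/|y|^2$ has norm at most~$\delta$. In other words, near $v$ every straight path with velocity $Mv+e$ solves the perturbed equation. So for small $t$ and every $y\in\hat\K$ with $|y-v|\le c|v|$, the closed ball with center $y+tMv$ and radius $t\delta|v|/2$ lies in~$\hat\K$. If $d(v)\ge0$, apply this to all $y$ with $|y-v|\le d(v)$. The union of the resulting balls is a ball around $v+tMv$ that avoids the origin. If $d(v)<0$, apply it to a point of $\hat\K$ nearest to~$v$. In both cases $d(v+tMv)\ge d(v)+t\delta|v|/2$ for small $t$, which proves \eqref{eq:d}.

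Let $\ell$ be any norm with $\ell(v)\ge|v|$, and put $\rho:=\ell d$ and $\sigma_r:=\delta/2$. By \eqref{eq:d}, for $e=Mv$ the left side of \eqref{eq:rho} is at least
\[
\ell(v)\big(\sigma_r|v|-b_1|d(v)|\big)-|d(v)|\ell(Mv)\ge\sigma_r|v|^2-b|\rho(v)|,
\]
if $b$ is large enough. Increasing $b$, we also have
\[
|\rho(y)-\rho(\tilde y)|\le b\max\{|y|,|\tilde y|\}\,|y-\tilde y| .
\]
This gives \eqref{eq:rho} for every $e$, and also for $v=0$.

In the case of a proper cone, choose a vector $l$ with $l^\T v\ge|v|$ on $\hat K$, and take $\ell(v):=\max\{|l^\T v|,|v|\}$. On $\hat K$ this norm is linear, and $d$ is the distance to the complement of~$\hat K$, which is concave there. Hence their geometric mean $\sqrt\rho$ is concave on~$\hat K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Take $\rho$, $\sigma_r$ and $b$ from Lemma~\ref{lem:rho}, and define $\gamma$ and $\sigma$ as in Theorem~\ref{thm:NL}. Apply Lemma~\ref{lem:incr} with $\kappa=\sigma/(2b)$. Along two distinct solutions in $\Omega$, the function
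\[
W:=\gamma\e\,w^\T P_fw-\rho(v)
\]
is locally Lipschitz in~$t$. By \eqref{eq:v}, \eqref{eq:w} and \eqref{eq:rho}, for almost all~$t$,
\[
\dot W\le-2\sigma|\zeta|^2+b\kappa|\zeta|^2+b|\rho(v)| .
\]
Also $|\rho(v)|\le|W|+\gamma\e\|P_f\||w|^2$. For small $\e$ we obtain
\[
\dot W\le b|W|-\sigma|\zeta|^2 .
\]
Since $\zeta$ never vanishes, $W(t)\exp(-b\int_0^t\operatorname{sgn}W)$ is strictly decreasing. Thus $W(0)\le0$ implies $W(t)<0$ for $t>0$. This is strong monotonicity w.r.t.~$\K_\e$.

The set $\K_\e$ is closed and invariant under real scalars. It is solid, because $\rho$ takes a positive value. Let $E^-$ and $E^+$ be the negative and positive spectral subspaces of~$P_f$. Then $\K_\e\supseteq\K\times E^-$, so $\K_\e$ contains a subspace of dimension $k+q$. Conversely, let $\mathcal V\subseteq\K_\e$ be a subspace, and let $\mathcal V_0:=\mathcal V\cap(\R^{n_r}\times E^+)$. On $\mathcal V_0$ we have $\rho(v)\ge0$, and $v=0$ implies $w=0$. So $\mathcal V_0$ projects injectively into the $k$-cone $\{\rho\ge0\}$. Hence $\dim\mathcal V\le\dim\mathcal V_0+q\le k+q$. This proves~1).

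In the setting of 2) we have $P_f\succ0$, so $\K_\e=K_\e\cup(-K_\e)$, where
\[
K_\e:=\big\{(v,w):v\in\hat K,\ \sqrt{\gamma\e\,w^\T P_fw}\le\sqrt{\rho(v)}\big\}.
\]
This cone is closed, pointed and solid, and it is convex because $\sqrt\rho$ is concave on~$\hat K$. The curve $\zeta(t)$ avoids the origin, so it cannot pass from $K_\e$ to~$-K_\e$.
\end{proof}

For $k$-cooperative models, the hypothesis follows from a sign condition. Let $M^{[k]}$ denote the $k$th additive compound of~$M$, so that $M^{[1]}=M$.

\begin{Corollary}\label{cor:coop}
Suppose that Assumption~\ref{ass:NL} holds, that $1\le k<n_r$, and that $F'(x)^{[k]}$ is Metzler and irreducible for all $x\in\Omega_x$. Then for some $u\in C^2$ and all small $\e$, \eqref{eq:NL} is strongly monotone w.r.t. a $(k+q)$-cone in the coordinates~$\Psi_\e$. If $k=1$ and $q=0$, the cone can be replaced by a proper cone.
\end{Corollary}

\begin{proof}
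The map $M\mapsto M^{[k]}$ is linear, so $M^{[k]}$ is Metzler and irreducible for every $M\in\M$. By \cite[Thm.~5]{WM}, a bounded measurable LTV system with this property at all times maps every non-zero vector with at most $k-1$ sign variations into the interior of the $k$-cone of such vectors, for all $t>0$. For $k=1$ it also preserves~$\R^{n_r}_+$. Theorem~\ref{thm:cone} now applies.
\end{proof}

\begin{Remark}
Suppose that $f$ and $g$ also depend on $\e$ and are $C^2$ in $(x,z,\e)$, and impose the hypotheses at $\e=0$. This only adds terms of size $O(\e|\zeta|)$ in the proof of Lemma~\ref{lem:incr}. Hence the implication (a)$\Rightarrow$(b) of Theorem~\ref{thm:NL}, Theorem~\ref{thm:cone}, and their corollaries remain valid.
\end{Remark}

The following example shows that the correction $\e u$ can be neither omitted nor replaced by one of smaller order.

\begin{Example}\label{exa:main}
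Let $h(x):=\frac1{10}\sin(10(x_1-x_2))$, and consider
\begin{align}\label{eq:exa}
\dot x_1&=-x_1+x_1(z-h(x)),\nonumber\\
\dot x_2&=-3x_2+x_1(z-h(x)),\nonumber\\
\e\dot z&=h(x)-z
\end{align}
on $\Omega=[-1,1]^2\times[-\frac1{10},\frac1{10}]$. On this set $y:=z-h(x)$ satisfies $|y|\le\frac15$. Checking the faces shows that $\Omega$ is forward invariant for every $\e>0$. With $\mathbf 1:=\bbm{1&1}^\T$, we have $B=x_1\mathbf 1$, $C=\cos(10(x_1-x_2))\bbm{1&-1}$, $D=-1$, and
\[
A_0=A+BC=\bbm{-1+y&0\\ y&-3}.
\]
For $P_r=\diag(-1,1)$,
\[
\He\big(P_r(A_0+2I)\big)=\bbm{-2-2y&y\\ y&-2}\preceq-I
\]
on all of $\Omega$, and \eqref{eq:fast} holds with $P_f=1$ and $\sigma_f=2$. The origin is an equilibrium. The Jacobians are smooth, so for each $\e$ they are bounded, with bounded derivatives, along solutions in~$\Omega$. Thus the hypotheses of \cite[Thm.~10]{OLM} hold with $p=1$.

Nevertheless, for $\e<1/2$ the system is not monotone w.r.t. any $1$-cone~$\K$. Suppose that it is, and let $\Phi_t$ be its flow. For $a\in\Int\Omega$, taking difference quotients shows that $\Phi_t'(a)=I+tJ_\e(a)+o(t)$ preserves~$\K$. So does $\exp(tJ_\e(a))=\lim_{m\to\infty}\Phi'_{t/m}(a)^m$, and by continuity this holds for all $a\in\Omega$. By the Lie product formula, $\exp(t\bar J)$ also preserves $\K$, where
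\[
\bar J=\bbm{-2&1&0\\-1&-2&0\\0&0&-1/\e}
\]
is the average of $J_\e$ at $(1,1,0)$ and at $(-1,-1+\frac\pi{10},0)$. The eigenvalues of $\bar J$ are $-2\pm i$ and $-1/\e<-2$. As $\K$ is solid, it contains a vector $\zeta$ off the $z$-axis. The curve $e^{2t}\exp(t\bar J)\zeta$ accumulates on a full circle in the plane $z=0$. So $\K$ contains this plane, a contradiction.

A change of coordinates that is $o(\e)$-close to the identity in $C^2(\Omega)$ alters the two Jacobians by~$o(1)$. Since $\bar J$ is normal, its eigenvalues also move by~$o(1)$. The leading pair stays non-real, and the same argument excludes every $1$-cone for small~$\e$.

On the other hand, $u:=x_1(z-h(x))\mathbf 1$ solves $f+u_zg=F$ exactly. Here $F'=\diag(-1,-3)$, $\sigma_r=2$, $c_0=2\sqrt2$ and $c_1=5$. The proof of Theorem~\ref{thm:NL} shows that in the coordinates $(x+\e u,z)$, the system \eqref{eq:exa} is $1$-dominant with rate $2$ w.r.t. $\diag(-1,1,\e/5)$ for all small~$\e$.
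\end{Example}

\section{Conclusion}\label{sec:conc}

Whether a singularly perturbed system inherits a cone from its reduced model depends on the coordinates. Under a common Lyapunov inequality for the fast block, uniform dominance in the original coordinates is equivalent to \eqref{eq:LMI}, which is strictly stronger than dominance of the reduced model. After a correction of order $\e$ in the slow variable, dominance of the reduced model becomes necessary and sufficient. The same correction lifts general $k$-cones and proper cones to the full system, provided that the convex hull of the reduced Jacobians is strongly positive.

Some questions remain. Our necessity results concern uniform dominance, and do not address margins that vanish with~$\e$. In the nonlinear results, $u$ and $\e^*$ come from compactness arguments and are in general not explicit. We also do not know whether the hypothesis of Theorem~\ref{thm:cone} can be weakened to positivity along the trajectories of the reduced model.

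\end{document}
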